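# Learning from Noisy Labels via Distributionally Robust Aggregation: The Optimal Number of Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labels usually enter training through a loss function or a pseudo-labeling rule built from an estimated noise transition matrix. Real annotators deviate from that matrix in ways that depend on the instance. We determine how many annotators per instance are needed before some loss or rule withstands all such deviations. Suppose that the $K$ rows of the matrix are at least $\Delta$ apart in total variation, and that each annotator deviates from the correct row by at most $\theta\Delta$. For every $\theta\le 1/3$, the worst-case answer is, up to universal constants,

$$1+\frac{\theta\log K}{\log(1/\theta)}.$$

This many annotators suffice however small $\Delta$ is, whereas accurate pseudo-labels can require order $\Delta^{-2}\log K$. With a constant factor fewer, a classifier that is wrong on every instance can have exactly the same joint distribution with the annotations as the true classifier. The upper bound follows from entropy growth in a Markov chain extracted from the dual problem. The lower bound combines algebraic geometry codes with an exact moment identity for random partitions.

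## 1 Introduction

Anyone who collects crowdsourced labels must decide how many annotators should see each instance, and how to combine their responses. The standard approach to the second question is to estimate noise transition probabilities [1] and use them to correct the loss [2, 3], to weight it by a posterior [4], or to assign pseudo-labels. Such estimates are imperfect, because annotators differ and their errors depend on the instance. Guo, Yi and Wang [5] therefore proposed conditional distributionally robust optimization, from which they derived a robust loss and a likelihood ratio rule for pseudo-labels. Their framework allows any number of annotators. Its generalization bounds concern the robust risk around a reference posterior, and leave open when a robust loss recovers the true classifier.

Earlier work treats the two ends of this question. Let $K$ be the number of classes, $\Delta$ the separation between rows of the estimated transition matrix, and $\epsilon$ the size of the misspecification. A single annotation suffices when the model is nearly correct. Unbiased correction works for a known invertible matrix [2, 3], and Khetan et al. [4] give conditions under which labeling each instance once is the best use of a budget. The flattened log-likelihood of Gopi et al. [6], designed for private hypothesis selection, tolerates $\epsilon$ up to order $\Delta^2/\log K$. At the other end, minimum distance estimation [7, 8] recovers each true label with high probability from $O\{(\Delta-2\epsilon)^{-2}\log K\}$ annotations. Cheng, Asi and Duchi [9] and Cheng and Duchi [10] show that aggregating many labels also protects against misspecification of the fitted model.

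These results do not say how much robustness an additional annotator buys when the loss is designed optimally. We answer this question up to universal constants. The ambiguity set is placed around the noise transition probabilities, one of the two sources of posterior misspecification identified in [5].

The paper makes three contributions. (1) For $\theta=\epsilon/\Delta\le1/3$, we prove that $O\{1+\theta\log K/\log(1/\theta)\}$ annotators suffice for every transition matrix, with a finite-sample guarantee for the true labels. Neither invertibility nor diagonal dominance is assumed. (2) We prove a matching lower bound for every criterion based on the joint distribution of predictions and annotations. (3) We show that order $\log K$ annotators can be necessary even when $\Delta$ and $\epsilon$ are fixed and $\epsilon/\Delta$ is an arbitrarily small constant.

**Notations.** Write $[k]=\{1,\ldots,k\}$ and $(k)_w=k(k-1)\cdots(k-w+1)$. Logarithms are natural, and $\asymp$ means equality up to universal constant factors. For functions on a finite set, let $\langle f,v\rangle=\sum_z f(z)v(z)$ and $\|v\|=\frac12\sum_z|v(z)|$. Thus $\|P-Q\|$ is the total variation distance. The point mass at $z$ is $\delta_z$, and $\mathcal L(\cdot)$ denotes the law of a random variable.

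## 2 Proposed Framework

### 2.1 Problem Formulation

An instance $\mathbf X$ has an unobserved true label $Y=h^*(\mathbf X)\in[K]$, where $K\ge2$. We observe $\mathbf X$ and the responses $\widetilde{\mathbf Y}=(\widetilde Y^{(1)},\ldots,\widetilde Y^{(R)})$ of $R$ annotators. Responses lie in a finite set $\mathcal Z$, usually $[K]$.

A *reference model* consists of distributions $\tau_1,\ldots,\tau_K$ on $\mathcal Z$, the rows of the estimated transition matrix. It is *$\Delta$-separated* if $\|\tau_j-\tau_k\|\ge\Delta$ for all $j\ne k$. For $\epsilon>0$, the ambiguity set $\Gamma_\epsilon(\tau_k)$ consists of the distributions $Q$ with $\|Q-\tau_k\|\le\epsilon$. This is the Wasserstein ball for the discrete cost used in [5].

A data distribution is *admissible* if, given $\mathbf X=\mathbf x$, the responses are independent with laws

$$Q^{(1)}_{\mathbf x},\ldots,Q^{(R)}_{\mathbf x}\in\Gamma_\epsilon(\tau_{h^*(\mathbf x)}).$$

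The deviations may vary with both the annotator and the instance. We assume throughout that $\theta=\epsilon/\Delta<1/2$, so the ambiguity sets of different classes are disjoint.

**Definition 2.1 (Robust margin).** The robust margin of a loss $\ell:[K]\times\mathcal Z^R\to[0,1]$ is

$$\gamma(\ell)=\min_{j\ne k}\ \min_{Q^{(1)},\ldots,Q^{(R)}\in\Gamma_\epsilon(\tau_k)}\ \mathbb E_{\widetilde{\mathbf Y}\sim\otimes_rQ^{(r)}}\{\ell(j,\widetilde{\mathbf Y})-\ell(k,\widetilde{\mathbf Y})\}.$$

Set $\gamma^\star=\max_\ell\gamma(\ell)$. Let $R^\star(K,\Delta,\epsilon)$ be the least $R\ge1$ for which $\gamma^\star>0$ for every $\Delta$-separated reference model with $K$ classes.

The condition $\gamma(\ell)>0$ holds exactly when $h^*$ is the almost surely unique minimizer of $\mathbb E\,\ell(h(\mathbf X),\widetilde{\mathbf Y})$ under every admissible distribution. Necessity follows by considering distributions supported on one instance. The loss may depend arbitrarily on the reference model and on $\epsilon$. Since it can ignore responses, $\gamma^\star$ is nondecreasing in $R$.

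**Remark 2.1.** The same number governs label aggregation. Given $\ell$, define the probability vector

$$w_j(\widetilde{\mathbf y})=\frac1K\Big\{1-\ell(j,\widetilde{\mathbf y})+\frac1K\sum_i\ell(i,\widetilde{\mathbf y})\Big\},\qquad j\in[K].$$

If $\gamma(\ell)>0$, a pseudo-label drawn from $w(\widetilde{\mathbf Y})$ has $h^*(\mathbf x)$ as its unique most likely value at every $\mathbf x$. Conversely, any rule $w$ with this property gives a loss $1-w_j$ with positive margin. Thus $R^\star$ is the number of annotators needed to make the aggregated noise diagonally dominant. This is the condition under which a learner can safely ignore the remaining noise [11].

**Remark 2.2.** Our upper bounds also cover a pool of annotators with individual transition matrices, from which $R$ members are drawn independently for each instance. One includes the annotator's identity in the response. The relevant total variation distances are then averages over the pool.

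### 2.2 Duality Result

A *confusion* is a finitely supported random tuple $(A,B,Q^{(1)},\ldots,Q^{(R)})$ with $A,B\in[K]$, $A\ne B$, and $Q^{(r)}\in\Gamma_\epsilon(\tau_A)$ for all $r$. Given the tuple, draw $\widetilde{\mathbf Y}\sim\otimes_rQ^{(r)}$.

**Proposition 2.1 (Dual problem).** *With the minimum taken over all confusions,*

$$\gamma^\star=\min\big\|\mathcal L(A,\widetilde{\mathbf Y})-\mathcal L(B,\widetilde{\mathbf Y})\big\|.$$

**Remark 2.3.** Suppose that $\gamma^\star=0$. Take a minimizing tuple as the instance $\mathbf X$, and put $h^*(\mathbf X)=A$ and $h'(\mathbf X)=B$. The distribution is admissible and $h'$ is always wrong, yet

$$\mathcal L(h'(\mathbf X),\widetilde{\mathbf Y})=\mathcal L(h^*(\mathbf X),\widetilde{\mathbf Y}).\tag{1}$$

No function of this joint law can prefer $h^*$ to $h'$, even if predictions are first encoded as score vectors. This covers corrected losses and mutual information criteria. It also covers the robust loss and pseudo-labels of [5] when the reference posterior depends only on the responses.

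### 2.3 Generalization Bound

A positive margin gives a fast rate for the true labels, by the usual bounded-noise argument [12].

**Proposition 2.2.** *Let $\gamma=\gamma(\ell)>0$, and let $\Psi$ be a finite class containing $h^*$. Let $\widehat h$ minimize the empirical $\ell$-risk over $\Psi$ on $n$ independent observations from an admissible distribution. With probability at least $1-\eta$,*

$$\mathbb P\{\widehat h(\mathbf X)\ne Y\}\le\frac{4\log(|\Psi|/\eta)}{\gamma^2n}.$$

## 3 The Optimal Number of Annotators

Section 3.1 gives sufficient conditions for a positive margin, and Section 3.2 gives models with zero margin. Section 3.3 combines the two. All proofs are in Appendix A.

### 3.1 Robust Losses from Few Annotations

**Theorem 3.1 (Upper bound).** *Consider any $\Delta$-separated reference model, and let $R\ge2$ be even.*

*(a) If $R\ge\log(4K)/\log\{1/(2\theta)\}$, then $\gamma^\star\ge(\Delta/2)^R/(4K)$. A loss with this guarantee is an affine rescaling of*

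$$F(j,\widetilde{\mathbf y})=\sum_{i\ne j}\prod_{r=1}^R\big\{f_{ji}(\widetilde y^{(r)})-\langle f_{ji},\tau_j\rangle+\epsilon\big\},\qquad f_{ji}(z)=\mathbf 1\{\tau_i(z)>\tau_j(z)\}.\tag{2}$$

*(b) If $T=\lfloor1/(24\theta)\rfloor\ge1$ and $(R-1)\,T\log(2T)>4\log K$, then $\gamma^\star\ge\epsilon^R/(6T)$.*

**Remark 3.1.** Part (a) adapts a familiar device for representing intersections of halfspaces by polynomials [13]. Part (b) saves a further factor of order $\theta$ in the number of annotators. A confusion that nearly satisfies (1) defines a Markov chain on the classes. Each step moves $\tau_k$ by at least $\Delta$, but moves any fixed test function by only $O(\epsilon)$ in $L^R$. The chain therefore remembers order $R\log(1/\theta)$ nats about each of its last $T$ steps, while its state can hold only $\log K$. This use of entropy increments comes from the study of harmonic functions [14, 15].

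**Remark 3.2.** Accurate pseudo-labels can be far more expensive. For $\Delta\le1/2$, take $\tau_k=(1+2\Delta\chi_k)/|\mathcal Z|$, where the $\chi_k$ are orthogonal balanced sign vectors. This model is $\Delta$-separated, and each row has Kullback–Leibler divergence at most $4\Delta^2$ from the uniform distribution. By Fano's inequality, accuracy $1/2$ on uniformly distributed classes requires $4R\Delta^2\ge\frac12\log K-\log2$, even without misspecification.

### 3.2 A Matching Lower Bound

**Theorem 3.2 (Lower bound).** *Let $0<\theta<1/2$ and $\epsilon=\theta\Delta$. Set*

$$\Delta_0=\theta^{420/\theta},\qquad R_0=\frac{\theta\log K}{6300\log(1/\theta)}.$$

*Suppose that $R\ge1$ and that one of the following holds:*

*(a) $\Delta\le\Delta_0/\log K$ and $R\le R_0$;*

*(b) $\Delta\le\Delta_0$ and $R\le\Delta_0^2R_0$.*

*Then some $\Delta$-separated $K\times K$ transition matrix has $\gamma^\star=0$. In particular, (1) holds for an admissible distribution and a classifier $h'$ that is always wrong.*

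**Remark 3.3.** The proof first builds a small model that defeats one annotator. It then runs $N$ copies of this model, and each response describes one random copy. A code makes any $R$ copies move independently, while keeping the classes separated and few in number. Two annotators may still describe the same copy, which would reveal a difference between $h^*$ and $h'$. Lemma 4 cancels all such collisions exactly, using perturbations of relative size $O(\sqrt{R/N})$.

### 3.3 The Trade-off between Annotators and Robustness

**Corollary 3.3.**

*(a) For all $K\ge2$ and $0<\theta\le1/3$,*

$$\max_{0<\Delta\le1}R^\star(K,\Delta,\theta\Delta)\asymp1+\frac{\theta\log K}{\log(1/\theta)}.$$

*(b) Let $\theta^\star(K,R)$ be the supremum of those $\theta\le1/3$ for which $R$ annotators suffice for all $\Delta$. For $2\le R\le\log K$,*

$$\theta^\star(K,R)\asymp\frac{R}{\log K}\log\frac{2\log K}{R}.$$

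*(c) For fixed $\theta<1/2$ and fixed $\Delta\le\Delta_0$, the number $R^\star(K,\Delta,\theta\Delta)$ has order $\log K$ as $K\to\infty$.*

**Remark 3.4.** The second annotator is special. By part (b), $\theta^\star(K,2)\asymp\log\log K/\log K$ for large $K$. The small model in the proof of Theorem 3.2 shows that $\theta^\star(K,1)=O(1/\log K)$. Passing from one annotator to two thus improves the tolerance by an unbounded factor, while each later doubling improves it by a bounded one.

## 4 Conclusion

We have determined, up to universal constants, the worst-case number of annotators needed for a loss function or an aggregation rule to survive misspecified transition probabilities. It depends only on the number of classes and on the misspecification relative to the class separation. It can be much smaller than the number needed to clean individual labels.

**Limitations and Extensions.** The guarantees trade annotations per instance against the number of instances, since the margins in Theorem 3.1 decay exponentially in $R$. The loss in part (b) is obtained from a linear program of size exponential in $R$. Constants have not been optimized. We have not determined the sharp dependence on $\theta$ when $\Delta$ is fixed or when $\theta$ approaches $1/2$. The lower bound also uses the freedom of different annotators to deviate differently.

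Finally, the lower bound concerns criteria based on the joint law in (1). The true classifier remains identifiable from one annotation per instance, and tests that compare two classifiers at once [8] are not covered. Neither is the full algorithm of [5], in which a second network supplies an instance-dependent prior. Theorem 3.2 shows that some such additional information is necessary when annotators are scarce.

## References

[1] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *J. R. Stat. Soc. C*, 1979.

[2] N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

[3] G. Patrini, A. Rozza, A. Menon, R. Nock and L. Qu. Making deep neural networks robust to label noise: a loss correction approach. *CVPR*, 2017.

[4] A. Khetan, Z. Lipton and A. Anandkumar. Learning from noisy singly-labeled data. *ICLR*, 2018.

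[5] H. Guo, G. Y. Yi and B. Wang. Learning from noisy labels via conditional distributionally robust optimization. *NeurIPS*, 2024.

[6] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu and H. Zhang. Locally private hypothesis selection. *COLT*, 2020.

[7] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

[8] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[9] C. Cheng, H. Asi and J. Duchi. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041, 2022.

[10] C. Cheng and J. Duchi. Some robustness properties of label cleaning. arXiv:2509.11379, 2025.

[11] Y. Zhu, J. Zhang, A. Gangrade and C. Scott. Label noise: ignorance is bliss. arXiv:2411.00079, 2024.

[12] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.

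[13] A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. *J. Comput. Syst. Sci.*, 2008.

[14] V. Kaimanovich and A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.

[15] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

[16] Y. Ihara. Some remarks on the number of rational points of algebraic curves over finite fields. *J. Fac. Sci. Univ. Tokyo*, 1981.

[17] M. Tsfasman, S. Vlăduţ and T. Zink. Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound. *Math. Nachr.*, 1982.

[18] H. Chen and R. Cramer. Algebraic geometric secret sharing schemes and secure multi-party computations over small fields. *CRYPTO*, 2006.

[19] D. V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 1952.

[20] J. F. C. Kingman. Random partitions in population genetics. *Proc. R. Soc. Lond. A*, 1978.

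[21] O. Heilmann and E. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 1972.

[22] J. B. Shearer. On a problem of Spencer. *Combinatorica*, 1985.

## A Technical Details

### A.1 Preliminaries about Codes, Tail Bounds and Random Partitions

**Lemma 1 (Modular curves [16, 17]).** *For distinct primes $p$ and $\nu$, the reduction of $X_0(\nu)$ is a smooth, projective, absolutely irreducible curve over $\mathbb F_{p^2}$. It has genus at most $(\nu+1)/12$ and at least $(p-1)(\nu+1)/12$ rational points.*

The next lemma is a standard consequence, of the kind used in multiplicative secret sharing [18].

**Lemma 2.** *Let $p\ge37$ be prime, $q=p^2$, $m\ge1$ an integer, and $N=(p-1)m$. There are linear codes $\mathcal C\subseteq\mathcal C'\subseteq\mathbb F_q^N$ such that:*

1. *coordinatewise products of two words of $\mathcal C$ lie in $\mathcal C'$;*
2. *any $m$ coordinates of a uniform word of $\mathcal C$ are independent and uniform;*
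3. *distinct words of $\mathcal C'$ differ in at least $N/2$ coordinates;*
4. *$|\mathcal C||\mathcal C'|\le q^{29m}$.*

*Proof.* Two applications of Bertrand's postulate give a prime $\nu\ne p$ with $12m<\nu<48m$. The curve of Lemma 1 then has genus $g\le4m$ and at least $N+1$ rational points. Fix one such point $O$, and evaluate functions at $N$ others. Let $\mathcal C$ and $\mathcal C'$ come from the Riemann–Roch spaces of $9mO$ and $18mO$, respectively.

Property 1 is immediate. Subtracting $m$ evaluation points from $9mO$ leaves a divisor of degree $8m>2g-2$. By Riemann–Roch, the dimension drops by exactly $m$, so evaluation at those points is onto. This gives property 2. A nonzero function in the larger space has at most $18m\le N/2$ zeros, which gives property 3. The two dimensions are at most $9m+1$ and $18m+1$, which gives property 4. ∎

**Lemma 3.** *Let $D_1,\ldots,D_s$ be nonnegative and adapted to a filtration $(\mathcal F_i)$, with $s\le T$ and $\mathbb E(D_i^R\mid\mathcal F_{i-1})\le1$. Then*

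$$\mathbb P\Big(\sum_{i\le s}D_i\ge3T\Big)\le\frac{T}{(2T)^R}.$$

*Proof.* Use Lindley's recursion [19]: $W_0=0$ and $W_i=(W_{i-1}-1)_++D_i$. Then $W_s\ge\sum_iD_i-T$. The conditional Minkowski inequality gives

$$\mathbb E(W_i^R\mid\mathcal F_{i-1})\le\max(W_{i-1},1)^R\le W_{i-1}^R+1.$$

Hence $\mathbb EW_s^R\le T$, and Markov's inequality finishes the proof. ∎

The *Ewens distribution* with parameter $R$ on a finite set $I$ gives a partition $\Pi$ the probability

$$\frac{\prod_{S\in\Pi}R\,(|S|-1)!}{R(R+1)\cdots(R+|I|-1)}.\tag{3}$$

Its restriction to a subset is again Ewens with the same parameter [20]. We also use Möbius inversion on set partitions. For any map $u$ defined on a finite set $J$, it states that

$$\mathbf 1\{u\text{ is injective}\}=\sum_{\mathcal S}\prod_{S\in\mathcal S}(-1)^{|S|-1}(|S|-1)!\,\mathbf 1\{u\text{ is constant on }S\},\tag{4}$$

where $\mathcal S$ ranges over the partitions of $J$. In the next lemma, tensor factors are always placed in the order of their indices $r$.

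**Lemma 4 (Exact removal of collisions).** *Let $N\ge R$. There are finitely supported random variables $(t_r,s_r)_{r\in[R]}$, with $t_r\in[N]$ and $|s_r|\le8\sqrt{R/N}$, that have the following property. For all real vectors $G_1,\ldots,G_N,V_1,\ldots,V_N$ of a common dimension, with $\overline V=N^{-1}\sum_tV_t$,*

$$\mathbb E\bigotimes_{r=1}^R\big(G_{t_r}+\overline V+s_rV_{t_r}\big)=\sum_{J\subseteq[R]}\Big(\mathbb E\bigotimes_{r\notin J}G_{t_r}\Big)\otimes\Big(N^{-|J|}\sum_{\substack{u:J\to[N]\\ \text{injective}}}\ \bigotimes_{r\in J}V_{u(r)}\Big).\tag{5}$$

*Proof.* **Step 1: A random subset.** Put $\zeta=1/(8R)$. We claim that some random set $C\subseteq[R]$ satisfies

$$\mathbb P(W\subseteq C)=(2R-1)_{|W|}\,\zeta^{|W|}\qquad\text{for all }W\subseteq[R].\tag{6}$$

By inclusion–exclusion, (6) is equivalent to

$$\mathbb P(C=W)=(2R-1)_w\,\zeta^w\,Z(R-w,\,2R-1-w),\qquad w=|W|,$$

where $Z(k,l)=\sum_i\binom ki\binom li\,i!\,(-\zeta)^i$. These numbers sum to one, so it suffices to prove that $Z(k,l)>0$ for $k,l\le2R$. We use the classical induction for matching polynomials [21, 22].

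The function $Z$ is symmetric and equals one when $kl=0$. For $k,l\ge1$,

$$Z(k,l)=Z(k-1,l)-l\zeta\,Z(k-1,l-1).$$

We show by induction on $k+l$ that $Z(k,l)\ge\frac12Z(k-1,l)>0$ whenever $k\ge1$. This is clear for $l=0$. For $l\ge1$, symmetry and the induction hypothesis give $0<Z(k-1,l-1)\le2Z(k-1,l)$. The claim follows because $l\zeta\le1/4$.

**Step 2: The variables.** Independently of $C$, draw $\Pi$ from (3) on $[R]$. Independently for each block $S$, draw a uniform mark $t_S\in[N]$. Also draw signs $(e_r)_{r\in S}$ uniformly, subject to $\prod_{r\in S}e_r=(-1)^{|S|-1}$. For $r\in S$, set

$$t_r=t_S,\qquad s_r=\alpha_{|S|}\,e_r\,\mathbf 1(r\in C),$$

where $\alpha_1=0$ and $\alpha_l=(8R/N)(N/R)^{1/l}$ for $l\ge2$. Then $|s_r|\le8\sqrt{R/N}$, and

$$R(\zeta\alpha_l)^l=N^{1-l}\qquad\text{for }l\ge2.\tag{7}$$

**Step 3: The expansion.** Expand the left side of (5). Let $W$ be the set of positions that take $s_rV_{t_r}$, and let $J\supseteq W$ also include the positions that take $\overline V$. Averaging over the signs leaves only the cases in which $W$ is a union of blocks of $\Pi$, each of size at least two.

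Fix a partition $\mathcal S$ of $W$ with no singletons. By (3),

$$\mathbb P(\mathcal S\subseteq\Pi)=\frac{\prod_{S\in\mathcal S}R\,(|S|-1)!}{(2R-1)_{|W|}}.$$

Given this event, the other blocks form an Ewens partition of $[R]\setminus W$. By the restriction property, $(t_r)_{r\notin J}$ has its unconditional law. It is also independent of the marks on $\mathcal S$. By (6) and (7), the contribution of $(J,W,\mathcal S)$ is therefore

$$\Big(\mathbb E\bigotimes_{r\notin J}G_{t_r}\Big)\otimes\overline V^{\otimes(J\setminus W)}\otimes\bigotimes_{S\in\mathcal S}\Big\{(-1)^{|S|-1}(|S|-1)!\,N^{-|S|}\sum_tV_t^{\otimes S}\Big\}.$$

For a singleton, the expression in braces equals $\overline V$. Summing over $W$ and $\mathcal S$ thus amounts to summing over all partitions of $J$, and (4) gives (5). ∎

### A.2 Proofs of Propositions 2.1 and 2.2

For any loss and any confusion,

$$\gamma(\ell)\le\mathbb E\{\ell(B,\widetilde{\mathbf Y})-\ell(A,\widetilde{\mathbf Y})\}\le\big\|\mathcal L(A,\widetilde{\mathbf Y})-\mathcal L(B,\widetilde{\mathbf Y})\big\|.$$

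The expectation in Definition 2.1 is affine in each $Q^{(r)}$. Its minimum is therefore attained at vertices of the polytopes $\Gamma_\epsilon(\tau_k)$, so maximizing $\gamma(\ell)$ is a finite linear program. By the minimax theorem, $\gamma^\star$ equals the minimum, over confusions supported on vertices, of

$$\max_\ell\mathbb E\{\ell(B,\widetilde{\mathbf Y})-\ell(A,\widetilde{\mathbf Y})\}.$$

This maximum is the total variation distance, which proves Proposition 2.1.

For Proposition 2.2, fix $h\in\Psi$ and let $D=\ell(h(\mathbf X),\widetilde{\mathbf Y})-\ell(h^*(\mathbf X),\widetilde{\mathbf Y})\in[-1,1]$. Where $h=h^*$, we have $D=0$. Elsewhere $\mathbb E(D\mid\mathbf X)\ge\gamma$, so Hoeffding's lemma gives

$$\mathbb E(e^{-\gamma D}\mid\mathbf X)\le e^{-\gamma^2/2}\le1-\gamma^2/4.$$

Thus $h$ has empirical risk at most that of $h^*$ with probability at most $\exp\{-n\gamma^2\mathbb P(h\ne h^*)/4\}$. A union bound over $\Psi$ finishes the proof. ∎

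### A.3 Proof of Theorem 3.1

We repeatedly use that $|\langle f,Q-\tau_k\rangle|\le\epsilon$ whenever $f:\mathcal Z\to[0,1]$ and $Q\in\Gamma_\epsilon(\tau_k)$.

**Part (a).** Let $k$ be the true class. The expectation of each summand in (2) is a product of $R$ numbers lying in an interval of length $2\epsilon$. If the interval avoids zero, the product is positive because $R$ is even. Otherwise its absolute value is at most $(2\epsilon)^R$.

When $j=k$, all the numbers lie in $[0,2\epsilon]$. When $j\ne k$ and $i=k$, they are all at least $\Delta$. Hence, for $j\ne k$,

$$\mathbb E\{F(j,\widetilde{\mathbf Y})-F(k,\widetilde{\mathbf Y})\}\ge\Delta^R-2K(2\epsilon)^R\ge\Delta^R/2.$$

Since $|F|\le2^RK$, the loss $\ell=\frac12+F/(2^{R+1}K)$ has the required margin.

**Part (b).** By Proposition 2.1, it suffices to rule out a confusion with

$$\eta:=\big\|\mathcal L(A,\widetilde{\mathbf Y})-\mathcal L(B,\widetilde{\mathbf Y})\big\|\le\frac{\epsilon^R}{6T}.$$

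Suppose that one exists.

**Step 1: A nearly stationary chain.** Let $\pi$ be the law of $B$. Define measures on $\mathcal Z^R$ by

$$\mu_k^A(\cdot)=\mathbb P(A=k,\widetilde{\mathbf Y}=\cdot),\qquad\mu_k^B(\cdot)=\mathbb P(B=k,\widetilde{\mathbf Y}=\cdot).$$

Call $k$ *good* if $\pi_k>0$ and $2\|\mu_k^A-\mu_k^B\|\le\epsilon^R\pi_k$. The remaining classes have total $\pi$-mass at most $2\eta\epsilon^{-R}$.

Let $M$ be the Markov kernel that moves from a good $k$ according to $\mathcal L(A\mid B=k)$, and stays put at every other class. The distribution $\pi M$ is within $2\eta\epsilon^{-R}$ of $\mathcal L(A)$, which is within $\eta$ of $\pi$. Therefore $\|\pi M-\pi\|\le3\eta\epsilon^{-R}$.

Run the chain $a_0,\ldots,a_T$ from $a_0\sim\pi$. Since $M$ does not increase total variation distances,

$$\mathbb P(a_i\text{ is good})\ge1-3(i+1)\eta\epsilon^{-R}\ge\tfrac12\qquad\text{for }0\le i<T.\tag{8}$$

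**Step 2: Each test function moves slowly.** Fix $f:\mathcal Z\to[0,1]$ and a good $k$. Put

$$\phi(\widetilde{\mathbf y})=\prod_r\{f(\widetilde y^{(r)})-\langle f,\tau_k\rangle\},$$

so that $|\phi|\le1$. Conditional independence of the responses gives

$$\langle\phi,\mu_k^A\rangle\le\epsilon^R\,\mathbb P(A=k)\le2\epsilon^R\pi_k.$$

Because $k$ is good, it follows that $\mathbb E\{\phi(\widetilde{\mathbf Y})\mid B=k\}\le3\epsilon^R$.

Let $D=\langle f,\tau_A-\tau_k\rangle$. Given the whole confusion tuple, the expectation of $\phi$ is a product of $R$ numbers in $[D-\epsilon,D+\epsilon]$. As $R$ is even, this product is at least $(|D|-\epsilon)_+^R-(2\epsilon)^R$. Therefore

$$\mathbb E\{(|D|-\epsilon)_+^R\mid B=k\}\le(3+2^R)\epsilon^R\le(3\epsilon)^R.$$

Minkowski's inequality now gives

$$\sum_aM(k,a)\,|\langle f,\tau_a-\tau_k\rangle|^R\le(4\epsilon)^R.$$

This bound also holds at classes that are not good, since the chain stays put there.

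Apply Lemma 3 to $D_i=|\langle f,\tau_{a_i}-\tau_{a_{i-1}}\rangle|/(4\epsilon)$, and note that $12T\epsilon\le\Delta/2$. For every starting class $k$, every $f:\mathcal Z\to[0,1]$ and every $0\le s\le T$, we obtain

$$M^s\big(k,\{v:|\langle f,\tau_v-\tau_k\rangle|\ge\Delta/2\}\big)\le\rho:=\frac{T}{(2T)^R}\le\frac14.\tag{9}$$

**Step 3: Each step is remembered.** Fix $i<T$, a good $k$, and a class $a$ with $M(k,a)>0$. Then $a\ne k$, so the function $f=f_{ka}$ satisfies $\langle f,\tau_a-\tau_k\rangle\ge\Delta$. Let

$$E=\{v:\langle f,\tau_v-\tau_k\rangle\ge\Delta/2\}.$$

Applying (9) from $k$ and from $a$ gives

$$M^{T-i}(k,E)\le\rho,\qquad M^{T-i-1}(a,E)\ge1-\rho.$$

By the data processing inequality,

$$\mathrm{KL}\big(M^{T-i-1}(a,\cdot)\,\big\|\,M^{T-i}(k,\cdot)\big)\ge(1-2\rho)\log\frac{1-\rho}{\rho}\ge\frac12\log\frac1{2\rho}=\frac{R-1}{2}\log(2T).$$

The average of the left side over $(k,a)=(a_i,a_{i+1})$ is the conditional mutual information $I(a_{i+1};a_T\mid a_i)$. By (8), this is at least $\frac14(R-1)\log(2T)$. The Markov property and the chain rule for entropy give

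$$\log K\ge H(a_T\mid a_0)=\sum_{i=0}^{T-1}I(a_{i+1};a_T\mid a_i)\ge\frac{(R-1)T\log(2T)}4.$$

This contradicts the hypothesis. ∎

### A.4 Proof of Theorem 3.2

**Step 1: A small model.** Fix a finite field $\mathbb F_q$ and an integer $L\ge2$. For $v=(x,y)\in\mathbb F_q^2$, let $\lambda_v$ be the uniform distribution on the line

$$\{(x',\,xx'-y):x'\in\mathbb F_q\}.$$

Let $\sigma_v$ be the signed measure on $\mathbb F_q$ that equals $1$ at $x$ and $-1/(q-1)$ elsewhere. It has total mass zero and norm one. Its average over uniform $x$ is zero.

A *state* is a tuple $\omega=(c,v_0,\ldots,v_{L-1})$, with a clock $c\in\mathbb Z_L$ and points $v_i\in\mathbb F_q^2$. The clock orders $\mathbb Z_L$ as $c\prec c+1\prec\cdots\prec c-1$. Let

$$\mathcal Z_0=\mathbb Z_L\times\mathbb F_q\times(\mathbb F_q^2)^{L-1},\qquad n_0=|\mathcal Z_0|=Lq^{2L-1}.$$

Define signed measures on $\mathcal Z_0$ by

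$$b_j(\omega)=\delta_j\otimes\sigma_{v_j}\otimes\bigotimes_{i\ne j}\kappa_{ij},\qquad\kappa_{ij}=\begin{cases}\lambda_{v_i},&i\prec j,\\ \delta_{v_i},&j\prec i,\end{cases}\qquad\Phi(\omega)=\sum_jb_j(\omega).$$

The factors $\kappa_{ij}$ are listed in the numerical order of $i$, regardless of the clock. The measures $b_j(\omega)$ lie on disjoint parts of $\mathcal Z_0$. Each has mass zero, norm one, and entries in $[-1,1]$.

We claim that

$$\|\Phi(\omega)-\Phi(\omega')\|\ge L-1\qquad\text{for }\omega\ne\omega'.\tag{10}$$

Distinct lines share at most one point. Hence any two distinct measures among the $\lambda_v$ and $\delta_v$ are at distance at least $1-1/q\ge1/2$. Suppose that some factor $\kappa_{ij}$ differs between the two states. Taking absolute values and summing out the coordinate that carries $\sigma$ gives

$$\|b_j(\omega)-b_j(\omega')\|\ge2\Big\|\bigotimes_{i\ne j}\kappa_{ij}-\bigotimes_{i\ne j}\kappa'_{ij}\Big\|\ge1.$$

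If the clocks agree, then $v_i\ne v_i'$ for some $i$, and this bound applies to every $j\ne i$. If the clocks differ, the number of indices preceding $j$ differs for every $j$, so the bound applies to all $j$. This proves (10).

A *move* from $\omega$ chooses $x'\in\mathbb F_q$, replaces $v_c=(x,y)$ by $v_c'=(x',xx'-y)$, and advances the clock by one. Call the result $\omega^+$. The state $\omega$ can be recovered from $\omega^+$ and $x$. Put

$$V(\omega,\omega^+)=\Phi(\omega^+)+b_c(\omega).$$

This measure has mass zero, norm at most $L+1$, and entries in $[-2,2]$. We claim that

$$\mathbb E_{x'}V(\omega,\omega^+)=\Phi(\omega)\ \text{ for fixed }\omega,\qquad\mathbb E_xV(\omega,\omega^+)=\Phi(\omega^+)\ \text{ for fixed }\omega^+,\tag{11}$$

where both averages are uniform.

Advancing the clock moves $c$ from first to last and preserves the order of the other indices. For $j\ne c$, the only change in $b_j$ is therefore that $\lambda_{v_c}$ becomes $\delta_{v_c'}$, whose average over $x'$ is $\lambda_{v_c}$. Moreover, $\mathbb E_{x'}b_c(\omega^+)=0$ for fixed $\omega$, and $\mathbb E_xb_c(\omega)=0$ for fixed $\omega^+$, because $\sigma$ averages to zero. These facts give (11).

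**Step 2: Parameters.** Set $L=\lceil6/\theta\rceil+1$ and $\beta=\epsilon/3$. Choose a prime $p$ with

$$64(L+1)^2<p\le128(L+1)^2,$$

and let $q=p^2$. Since $\theta<1/2$, we have $L\le7/\theta$ and $p\le2^{13}\theta^{-2}\le\theta^{-15}$. Consequently,

$$pn_0\le p^{4L}\le1/\Delta_0.$$

Take $m=R$ in case (a), and $m=n_0^2R$ in case (b). In both cases $R\le m\le R_0$, so

$$\log q^{30mL}=60mL\log p\le6300\,m\,\theta^{-1}\log(1/\theta)\le\log K.\tag{12}$$

Let $N=(p-1)m$, and take $\mathcal C,\mathcal C'$ from Lemma 2. Since $\beta\le\Delta/6$ and $1\le R\le\log K$,

$$\beta\le\frac1{6Nn_0}\ \text{ in case (a)},\qquad\beta\le\frac1{6n_0}\ \text{ in case (b)}.\tag{13}$$

**Step 3: The classes and the transition matrix.** The classes are the tuples

$$a=\big(c,(x_i,y_i)_{i\in\mathbb Z_L}\big),\qquad c\in\mathbb Z_L,\quad x_i\in\mathcal C,\quad y_i\in\mathcal C'.$$

For $t\in[N]$, reading coordinate $t$ of every codeword gives a state $a(t)$ with clock $c$. Let $\mathcal Z=[N]\times\mathcal Z_0$. Let $U$ be uniform on $\mathcal Z$, and let $U_t$ be uniform on $\{t\}\times\mathcal Z_0$. Define

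$$\tau_a=U+\frac\beta N\sum_{t=1}^N\delta_t\otimes\Phi(a(t)).$$

By (13), this is a probability distribution with entries at most $2/(Nn_0)$. Distinct classes have distinct states at no fewer than $N/2$ coordinates. By (10), their rows are at distance at least $\beta(L-1)/2\ge\Delta$.

Both the number of classes and $|\mathcal Z|$ are at most $q^{30mL}$, and hence at most $K$ by (12). Embed $\mathcal Z$ in $[K]$, and add classes whose rows are distinct point masses until there are $K$ classes. Each added row is at distance at least $1/2$ from every other row. We obtain a $\Delta$-separated $K\times K$ matrix. The added classes play no further role.

**Step 4: The confusion.** Draw $B$ uniformly from the original classes, and independently draw $x'$ uniformly from $\mathcal C$. If $B$ has clock $c$, obtain $A$ by advancing the clock and replacing

$$(x_c,y_c)\quad\text{by}\quad(x',\,x_cx'-y_c).$$

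The product is coordinatewise, so the new pair lies in $\mathcal C\times\mathcal C'$. The clocks differ, so $A\ne B$. The map $(B,x')\mapsto(A,x_c)$ is a bijection. Therefore $A$ is also uniform, and $x_c$ is uniform on $\mathcal C$ given $A$.

For each $t$, the passage from $B(t)$ to $A(t)$ is a move of the small model. Set

$$V_t=\beta\,\delta_t\otimes V(B(t),A(t)),\qquad\overline V=\frac1N\sum_tV_t,\qquad G_t=(1-\beta)U+\beta U_t.$$

Draw $(t_r,s_r)_{r\in[R]}$ from Lemma 4, independently of $(A,B)$, and define

$$Q^{(r)}=G_{t_r}+\overline V+s_rV_{t_r}.$$

The choice of $p$ gives $|s_r|\le\sqrt{R/m}/(L+1)$. Hence

$$\|Q^{(r)}-\tau_A\|\le\|G_{t_r}-U\|+\|U+\overline V-\tau_A\|+|s_r|\,\|V_{t_r}\|\le3\beta=\epsilon.$$

Each $Q^{(r)}$ has total mass one. It remains to check nonnegativity, for which we use (13).

- In case (a), every entry is at least $(1-\beta)/(Nn_0)-4\beta\ge0$.
- In case (b), every entry of $(1-\beta)U+\overline V$ is at least $\{(1-\beta)/n_0-2\beta\}/N\ge0$. Also $|s_r|\le1/(2n_0)$, so $\beta U_{t_r}+s_rV_{t_r}\ge0$.

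Thus $(A,B,Q^{(1)},\ldots,Q^{(R)})$ is a confusion.

**Step 5: Equality of the joint laws.** Given $(A,B)$, the law of $\widetilde{\mathbf Y}$ is the right side of (5). The vectors $G_t$ do not depend on $(A,B)$. Each term involves at most $R\le m$ of the $V_t$, with distinct indices.

Given $B=k$, the vector $V_t$ is a function of $x'(t)$. Given $A=k$, it is a function of $x_c(t)$. Under either conditioning, any $m$ of these vectors are independent by Lemma 2. By (11), their conditional means are $\beta\delta_t\otimes\Phi(k(t))$ in both cases.

Every term of (5) thus has the same expectation given $A=k$ as given $B=k$. Since $A$ and $B$ have the same law,

$$\mathcal L(A,\widetilde{\mathbf Y})=\mathcal L(B,\widetilde{\mathbf Y}).$$

Proposition 2.1 gives $\gamma^\star=0$. ∎

### A.5 Proofs of Corollary 3.3 and Remark 3.4

**Part (a).** Suppose first that $\theta\le1/24$. The integer $T$ in Theorem 3.1(b) satisfies $1/\theta\le48T\le(2T)^6$. Taking the least even $R$ allowed there gives

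$$R^\star\le3+\frac{1152\,\theta\log K}{\log(1/\theta)}.$$

For $1/24<\theta\le1/3$, Theorem 3.1(a) gives $R^\star=O(\log K)$, which has the claimed order. Conversely, Theorem 3.2(a) gives $R^\star\ge\max(1,R_0)$ for sufficiently small $\Delta$.

**Part (b).** Put $u=(\log K)/R\ge1$. Let $R'$ be the largest even integer not exceeding $R$, so that $R'-1\ge R/3$. For $T=\lceil25u/\log(2u)\rceil$ we have $2T\ge\sqrt{2u}$, and hence $T\log(2T)>12u$. Theorem 3.1(b), applied with $R'$ annotators, gives $\theta^\star\ge1/(24T)$.

For the reverse bound, take $\theta=6300\log(2u)/u$. If $\theta>1/3$, then $\theta^\star\le\theta$ by definition. Otherwise $\log(1/\theta)\le\log(2u)$, so $R\le R_0$, and Theorem 3.2(a) gives $\theta^\star\le\theta$.

**Part (c).** Combine Theorem 3.1(a) with Theorem 3.2(b).

**One annotator.** Use Step 1 of Appendix A.4 with $q=2$, taking its $L4^L$ states as classes. Let $U$ be uniform on $\mathcal Z_0$, let $\epsilon=1/(2n_0)$, and set $\tau_\omega=U+\epsilon\Phi(\omega)$. By (10), this model is $(L-1)\epsilon$-separated.

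Draw $B$ uniformly, obtain $A$ by a uniform move, and put $Q^{(1)}=U+\epsilon V(B,A)\in\Gamma_\epsilon(\tau_A)$. Identity (11) gives $\mathcal L(A,\widetilde{\mathbf Y})=\mathcal L(B,\widetilde{\mathbf Y})$. Choose the largest $L$ with $L4^L\le K$, and add point-mass rows as before. For large $K$, this yields $\theta^\star(K,1)\le1/(L-1)=O(1/\log K)$. ∎
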